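\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\T{{\mathcal T}}
\def\R{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\e{{\bf e}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}

\title{\bf The Nuclear Norm of a Third Order Tensor and the Square Root of Its Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contracting a third order tensor with itself on one index gives a positive semi-definite fourth order tensor. Qi and Hu showed that the nuclear norm of such a contraction determines the squared nuclear norm of the original tensor within a factor $d$, where $d$ is the smallest dimension. We show that the nuclear norm and the trace of the square root of a contraction determine it within a factor $(1+\sqrt d)/2$. Our upper and lower bounds are optimal in every format, since each value between them occurs. We also express the squared nuclear norm exactly as a minimum over positive semi-definite biquadratic tensors. For optimally weighted contractions, we prove that the best factor in terms of the contracted dimension is the maximal absolute projection constant, and we find the order of the best factor in every format.
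\end{abstract}

\section{Introduction}

The nuclear norm serves as a convex substitute for the rank in tensor completion \cite{YZ}. Its computation is NP-hard already at order three \cite{FL}. It has therefore been estimated through other objects, such as flattenings \cite{Hu}, partitions \cite{Li}, sphere coverings \cite{HHJL} and contractions \cite{QH}.

All tensors below are real. Let $\A\in\Re^{d_1\times d_2\times d_3}$, and let $\T$ be the contraction of $\A$ with itself on the third index. Qi and Hu \cite{QH} proved the identity $\|\A\|^2=\|\T\|$ for the spectral norm. For the nuclear norm, their Theorem 3.3 gives the range
\begin{equation}\label{qh}
\|\T\|_*\le \|\A\|_*^2\le d_3\|\T\|_*.
\end{equation}
The left inequality was extended to general contractions in \cite{QHZC}, and norms of biquadratic tensors were studied further in \cite{QHZ}. To our knowledge, no narrower relation of this kind has been found. With the best choice of index, the ratio of the two ends of (\ref{qh}) is $d=\min\{d_1,d_2,d_3\}$.

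A loss of this kind is already visible for a matrix $A$. The nuclear norm of $A$ is the nuclear norm of $(AA^\top)^{1/2}$, whereas the square root of the nuclear norm of $AA^\top$ is only the Frobenius norm of $A$. So the root should be taken before the norm. How much does this gain for a third order tensor? We answer this question completely. Let $\R$ be the square root of $\T$, let $f$ be its trace, let $s=\|\R\|_*$, and let $m=\min\{d_1,d_2\}\ge2$. Our main result, Theorem \ref{main}, states that
\begin{equation}\label{new}
\frac{2}{1+\sqrt m}\,fs\ \le\ f^2+\frac{(s-f)^2}{m-1}\ \le\ \|\A\|_*^2\ \le\ fs,
\end{equation}
and that, if $d_3\ge m$, nothing more can be deduced about $\|\A\|_*$ from $f$ and $s$. Contracting the longest index thus lowers the ratio from $d$ to $(1+\sqrt d)/2$. For $d=2$ it drops from $2$ to about $1.207$, and for $d=100$ from $100$ to $5.5$.

Section 2 contains the definitions and a family of examples. In Section 3, we prove an exact formula for $\|\A\|_*^2$, which gives the upper bounds in both (\ref{qh}) and (\ref{new}). In Section 4, we prove the lower bound in (\ref{new}). It yields a bound, computable by singular value decompositions, which is never below the flattening bound of \cite{Hu}. In Section 5, we prove that the range (\ref{new}) is exact, and we also refine both sides of (\ref{qh}) itself.

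Both $\T$ and $\R$ are weighted contractions of $\A$. In Section 6, we show that an optimal weight replaces the factor $d_3$ in (\ref{qh}) by the maximal absolute projection constant $\Lambda(d_3)\le\sqrt{d_3}$. In Section 7, we show that this constant is the best possible for every $d_3$, and that no weight improves $(1+\sqrt m)/2$ when $m$ is a power of $4$. Section 8 closes with some remarks.

\section{The Contraction and Its Square Root}

Let $D=d_1d_2$ and $m=\min\{d_1,d_2\}$. We assume $m\ge2$, since $m=1$ is the matrix case. We identify $\Re^{d_1\times d_2}$ with $\Re^D$, and write $[\z]$ for $\z\in\Re^D$ viewed as a matrix. Let
$$\Omega=\{\uu\otimes\vv:\ \uu\in\Re^{d_1},\ \vv\in\Re^{d_2},\ \|\uu\|_2=\|\vv\|_2=1\}\subset\Re^D.$$
A tensor $\A\in\Re^{d_1\times d_2\times d_3}$ unfolds to a $D\times d_3$ matrix $A$, whose columns are its slices. A tensor $\cS\in\Re^{d_1\times d_2\times d_1\times d_2}$ unfolds to a $D\times D$ matrix $S$. Calligraphic letters carry tensor norms, and the corresponding italic letters carry matrix norms. The Moore--Penrose inverse of $S$ is $S^+$.

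\begin{definition}
The spectral norm of $\A$ is $\|\A\|=\max\{\|A^\top\x\|_2:\x\in\Omega\}$. The nuclear norms of $\A$ and $\cS$ are
\begin{align*}
\|\A\|_*&=\min\Big\{\sum_i|\lambda_i|:\ A=\sum_i\lambda_i\x_i\w_i^\top,\ \x_i\in\Omega,\ \|\w_i\|_2=1\Big\},\\
\|\cS\|_*&=\min\Big\{\sum_i|\lambda_i|:\ S=\sum_i\lambda_i\x_i\y_i^\top,\ \x_i,\y_i\in\Omega\Big\}.
\end{align*}
\end{definition}

The minima are attained, and the nuclear norm is dual to the spectral norm \cite{FL}. Throughout, $\A$ is nonzero. We fix an optimal decomposition
\begin{equation}\label{dec}
A=\sum_{i=1}^{\ell}\lambda_i\x_i\w_i^\top,\qquad \lambda_i>0,\qquad \sum_{i=1}^\ell\lambda_i=\|\A\|_*,
\end{equation}
and a tensor $\B$ with
\begin{equation}\label{dual}
\|\B\|=1,\qquad \langle\A,\B\rangle=\|\A\|_*.
\end{equation}

We use two elementary estimates. First, the singular value decompositions of $[\z]$ and $[\z']$ show that
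\begin{equation}\label{up}
\|\cS\|_*\le\|[\z]\|_*\,\|[\z']\|_*\qquad\mbox{if } S=\z(\z')^\top.
\end{equation}
Second, call a symmetric $D\times D$ matrix $H$ a {\em test matrix} if $|\x^\top H\y|\le1$ for all $\x,\y\in\Omega$. Then
\begin{equation}\label{test}
\langle H,S\rangle\le\|\cS\|_*\qquad\mbox{for every }\cS.
\end{equation}
The identity matrix is a test matrix. By the Cauchy--Schwarz inequality, so is $BB^\top$.

For $n\le m$, let $E$ be the $D\times n$ matrix with orthonormal columns $\e_i\otimes\e_i$, $i=1,\dots,n$. For $\x=\uu\otimes\vv\in\Omega$ we have $\|E^\top\x\|_1=\sum_{i\le n}|u_iv_i|\le1$. Hence $E\Sigma E^\top$ is a test matrix whenever $\Sigma$ is symmetric with entries in $[-1,1]$.

\begin{definition}
The contraction $\T$ of $\A=(a_{ijk})$ has entries $t_{ijpq}=\sum_k a_{ijk}a_{pqk}$, so that $T=AA^\top$. Its square root is the tensor $\R$ whose unfolding is the positive semi-definite matrix $R=T^{1/2}$. We write
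$$r=\rank A,\qquad f=\tr R=\|A\|_*,\qquad s=\|\R\|_*.$$
\end{definition}

In \cite{QH}, $\T$ is called biquadratic. It satisfies $t_{ijpq}=t_{pqij}$, but in general not the further symmetry $t_{ijpq}=t_{pjiq}$ of a biquadratic tensor. The inequalities (\ref{qh}) concern $\T$ without symmetrization, and we do not symmetrize $\T$ or $\R$ either.

The following proposition and its proof are essentially those of \cite[Theorem 5.2]{QHZ}.

\begin{proposition}\label{fs}
We have $f\le s\le mf$.
\end{proposition}
{\bf Proof} The first inequality is (\ref{test}) with $H=I$. For the second, take a spectral decomposition $R=\sum_k\gamma_k\z_k\z_k^\top$. Since $\|[\z_k]\|_*\le\sqrt m$, (\ref{up}) gives $s\le m\sum_k\gamma_k=mf$. \qed

{\bf Example 1} Let $n\le\min\{d_1,d_2,d_3\}$, and let $M$ be a positive semi-definite $n\times n$ matrix. Define
$$\A_M=\sum_{i=1}^n\e_i\otimes\e_i\otimes M\e_i,$$
padded with zeros to size $d_1\times d_2\times d_3$. Then $T=EM^2E^\top$ and $R=EME^\top$. We claim that
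\begin{equation}\label{ex}
f=\tr M,\qquad s=\sum_{i,j}|M_{ij}|,\qquad \|\A_M\|_*=\sum_i\|M\e_i\|_2.
\end{equation}
The first formula is clear, and so is the inequality $\le$ in the other two. For $s$, the reverse inequality follows from the test matrix $E\Sigma E^\top$ with $\Sigma_{ij}={\rm sign}\,M_{ij}$. For $\|\A_M\|_*$, pair $\A_M$ with $\sum_i\e_i\otimes\e_i\otimes M\e_i/\|M\e_i\|_2$, where the sum is over the nonzero columns of $M$. This tensor has spectral norm at most $1$, again because $\|E^\top\x\|_1\le1$ on $\Omega$.

For $M=\e_1\e_1^\top$ we get $\|\A_M\|_*^2=\|\T\|_*$, and for $M=I_n$ we get $\|\A_M\|_*^2=n\|\T\|_*$. Both equalities hold whichever index is contracted. So the ratio $d$ cannot be lowered by adjusting the constants in (\ref{qh}). \qed

\section{Upper Bounds}

Call $S$ {\em admissible} if it is a symmetric positive semi-definite $D\times D$ matrix with $\range A\subseteq\range S$. For such $S$, define
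$$\Phi(S)=\|\cS\|_*\,\tr(S^+T).$$

\begin{theorem}\label{exact}
We have
$$\|\A\|_*^2=\min\{\Phi(S): S\mbox{ is admissible}\}.$$
The minimum is attained at a nonnegative combination of tensors $\uu\otimes\vv\otimes\uu\otimes\vv$, hence at a positive semi-definite biquadratic tensor.
\end{theorem}
{\bf Proof} Let $S$ be admissible. Then $A=S^{1/2}(S^+)^{1/2}A$. By (\ref{dual}), the Cauchy--Schwarz inequality and (\ref{test}),
$$\|\A\|_*^2=\langle S^{1/2}B,(S^+)^{1/2}A\rangle^2\le\langle BB^\top,S\rangle\tr(S^+T)\le\Phi(S).$$

For the converse, consider any factorization $A=GX$. The matrix $GG^\top$ is admissible, and $G^+G$ is an orthogonal projector. Thus
\begin{equation}\label{fac}
\tr\big((GG^\top)^+T\big)=\|G^+A\|_F^2=\|G^+GX\|_F^2\le\|X\|_F^2.
\end{equation}
Using (\ref{dec}), let $Y$ have columns $\sqrt{\lambda_i}\,\x_i$, and let $C$ have rows $\sqrt{\lambda_i}\,\w_i^\top$. Then
\begin{equation}\label{YC}
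A=YC,\qquad \|C\|_F^2=\|\A\|_*,\qquad YY^\top=\sum_i\lambda_i\x_i\x_i^\top.
\end{equation}
Take $S=YY^\top$. Then $\|\cS\|_*\le\|\A\|_*$ by (\ref{YC}), and $\tr(S^+T)\le\|\A\|_*$ by (\ref{fac}). Hence $\Phi(S)\le\|\A\|_*^2$. \qed

The test matrix $BB^\top$ comes from the proof of (\ref{qh}) in \cite{QH}. The balanced factorization (\ref{YC}) is a standard device, which also underlies the moment formulation of the nuclear norm in \cite{KP}.

The minimizer above depends on an optimal decomposition of $\A$. Two admissible matrices which do not are $T$ and $R$. Since $\tr(T^+T)=r$ and $\tr(R^+T)=f$, we obtain the following bounds. The first contains the upper bound in (\ref{qh}).

\begin{corollary}\label{upper}
We have $\|\A\|_*^2\le r\|\T\|_*$ and $\|\A\|_*^2\le fs$.
\end{corollary}

\section{Lower Bounds}

The advantage of $R$ over $T$ is that $R$ is obtained from $A$ by multiplication with a partial isometry. This carries (\ref{dec}) to a decomposition of $R$ which controls $f$ and $s$ simultaneously.

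\begin{theorem}\label{lower}
We have
$$\|\A\|_*^2\ge f^2+\frac{(s-f)^2}{m-1}.$$
\end{theorem}
{\bf Proof} Let $A=U_1\Gamma U_2^\top$ be a compact singular value decomposition, and let $O=U_1U_2^\top$. Then $R=U_1\Gamma U_1^\top=AO^\top$. By (\ref{dec}),
\begin{equation}\label{Rdec}
R=\sum_i\lambda_i\x_i\z_i^\top,\qquad \z_i=O\w_i,\qquad\|\z_i\|_2\le1.
\end{equation}
Let $\sigma^{(i)}\in\Re^m$ list the singular values of $[\z_i]$ in decreasing order. Then
\begin{equation}\label{sig}
\|\sigma^{(i)}\|_2=\|\z_i\|_2,\qquad \x_i^\top\z_i\le\sigma^{(i)}_1,\qquad\|[\z_i]\|_*\le\sum_{j=1}^m\sigma^{(i)}_j.
\end{equation}
Put ${\bf c}=\sum_i\lambda_i\sigma^{(i)}$. The triangle inequality gives $\|{\bf c}\|_2\le\|\A\|_*$. Taking the trace in (\ref{Rdec}) gives $f\le c_1$. Applying (\ref{up}) to each term of (\ref{Rdec}) gives $s\le\sum_jc_j$.

Let $\beta=(s-f)/(m-1)$ and ${\bf h}=(f,\beta,\dots,\beta)^\top\in\Re^m$. By Proposition \ref{fs}, $0\le\beta\le f$. Therefore
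$${\bf h}^\top{\bf c}=(f-\beta)c_1+\beta\sum_{j=1}^mc_j\ge(f-\beta)f+\beta s=f^2+(m-1)\beta^2=\|{\bf h}\|_2^2.$$
It follows that $\|{\bf h}\|_2\le\|{\bf c}\|_2\le\|\A\|_*$, which is the assertion. \qed

There are three ways to split the indices of $\R$ into two pairs, and each gives a matrix flattening. Let $g$ be the largest of the three matrix nuclear norms. One flattening is $R$, so $g\ge f$. A unit rank-one tensor flattens to a unit rank-one matrix, so $g\le s$. We obtain a bound which involves matrix computations only.

\begin{corollary}\label{comp}
We have $\|\A\|_*^2\ge f^2+(g-f)^2/(m-1)$. This is strictly stronger than the flattening bound $\|\A\|_*\ge f$ of \cite{Hu} whenever $g>f$.
\end{corollary}

{\bf Example 2} Let $\A\in\Re^{2\times2\times2}$ have $a_{112}=a_{121}=a_{211}=1$ and no other nonzero entries. Its slices $A_1=\e_1\e_2^\top+\e_2\e_1^\top$ and $A_2=\e_1\e_1^\top$ are orthogonal. Hence $\R=2^{-1/2}A_1\otimes A_1+A_2\otimes A_2$ and $f=1+\sqrt2$. Pairing the first index of $\R$ with the third gives a matrix with the two diagonal blocks
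$$\begin{pmatrix}1&2^{-1/2}\\2^{-1/2}&0\end{pmatrix},\qquad\begin{pmatrix}0&2^{-1/2}\\2^{-1/2}&0\end{pmatrix}.$$
So $g\ge\sqrt3+\sqrt2$, and Corollary \ref{comp} gives $\|\A\|_*>2.52$. Each flattening of $\A$ gives $1+\sqrt2<2.42$. By (\ref{up}), the lower bound from (\ref{qh}) is at most $\sqrt5<2.24$. \qed

\section{Relation}

We now compare the two bounds, and show that they describe all possible values of the nuclear norm.

\begin{theorem}\label{main}
Every nonzero $\A\in\Re^{d_1\times d_2\times d_3}$ satisfies $0<f\le s\le mf$ and
$$\frac{2}{1+\sqrt m}\,fs\ \le\ f^2+\frac{(s-f)^2}{m-1}\ \le\ \|\A\|_*^2\ \le\ fs.$$
Conversely, suppose that $d_3\ge m$, and that positive numbers $f_0,s_0,\nu$ satisfy
$$f_0\le s_0\le mf_0,\qquad f_0^2+\frac{(s_0-f_0)^2}{m-1}\le\nu^2\le f_0s_0.$$
Then some $\A\in\Re^{d_1\times d_2\times d_3}$ has $f=f_0$, $s=s_0$ and $\|\A\|_*=\nu$. In particular, the ratio $fs/\|\A\|_*^2$ then takes every value in $[1,(1+\sqrt m)/2]$.
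\end{theorem}
{\bf Proof} The inequalities follow from Proposition \ref{fs}, Corollary \ref{upper}, Theorem \ref{lower} and the identity
\begin{equation}\label{id}
f^2+\frac{(s-f)^2}{m-1}=\frac{2}{1+\sqrt m}\,fs+\frac{(s-\sqrt m\,f)^2}{m-1}.
\end{equation}

For the converse we use Example 1 with $n=m$. Let $\beta=(s_0-f_0)/(m-1)\in[0,f_0]$, and let $J$ be the $m\times m$ matrix of ones. On the connected set $\{\uu\in\Re^m:\uu\ge0,\ \|\uu\|_2^2=f_0\}$, the function $\|\uu\|_1^2$ takes the values $f_0$ and $mf_0$. Choose $\uu$ in this set with $\|\uu\|_1^2=s_0$. Put
$$M_0=\frac1m\big((f_0-\beta)I+\beta J\big),\qquad M_1=\uu\uu^\top,\qquad M_\theta=(1-\theta)M_0+\theta M_1.$$
For $0\le\theta\le1$, the matrix $M_\theta$ is positive semi-definite and entrywise nonnegative. Its trace is $f_0$, and its entries sum to $s_0$. By (\ref{ex}), each $\A_{M_\theta}$ has $f=f_0$ and $s=s_0$, and
$$\|\A_{M_0}\|_*^2=f_0^2+(m-1)\beta^2,\qquad\|\A_{M_1}\|_*^2=\|\uu\|_1^2\|\uu\|_2^2=f_0s_0.$$
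By continuity, $\|\A_{M_\theta}\|_*=\nu$ for some $\theta$. The last assertion follows from (\ref{id}) with $s_0=\sqrt m\,f_0$. \qed

Hu \cite{Hu} proved that $f\le\|\A\|_*\le\sqrt m\,f$. The range in Theorem \ref{main} is always contained in this one, and it identifies the two cases of equality.

\begin{corollary}
We have $\|\A\|_*=\sqrt m\,f$ if and only if $s=mf$. We have $\|\A\|_*=f$ if and only if $s=f$, and this holds if and only if $\R$ is a nonnegative combination of tensors $\uu\otimes\vv\otimes\uu\otimes\vv$.
\end{corollary}
{\bf Proof} The first two equivalences are read off from Theorem \ref{main}. For the third, which is the real form of Rudolph's criterion \cite{Ru}, take an optimal decomposition $R=\sum_j\alpha_j\y_j(\y_j')^\top$ with $\alpha_j>0$ and $\y_j,\y_j'\in\Omega$. If $s=f$, then $\sum_j\alpha_j=\sum_j\alpha_j\y_j^\top\y_j'$, so $\y_j=\y_j'$ for all $j$. Conversely, a decomposition with $\y_j=\y_j'$ has $\sum_j\alpha_j=f$, so $s\le f$. \qed

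Theorem \ref{main} may be applied to any of the three indices. It also extends to higher orders.

\begin{corollary}
Let $\A\in\Re^{d_1\times\cdots\times d_p}$ be nonzero, with $p\ge3$ and $2\le d_1\le\cdots\le d_{p-1}$. Define $f$ and $s$ from the contraction on the last index. Then (\ref{new}) holds with $m=d_1\cdots d_{p-2}$.
\end{corollary}
{\bf Proof} Let $\Omega$ now consist of the unit rank-one tensors of order $p-1$, and read $[\z]$ as a tensor of that order. Given $\x\in\Omega$, choose orthonormal bases of the first $p-2$ spaces which begin with the factors of $\x$. In these bases, $[\z]$ is the sum of its $m$ fibers along index $p-1$. They are mutually orthogonal tensors of rank at most one. List their norms in a vector $\sigma$, starting with the fiber at position $(1,\dots,1)$. Then $\x$, $\z$ and $\sigma$ satisfy (\ref{sig}), and in particular $\|[\z]\|_*\le\sqrt m\|\z\|_2$. With this replacement for singular values, the proofs of Proposition \ref{fs} and Theorems \ref{exact} and \ref{lower} apply without change. \qed

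We return to order three. For the unweighted contraction $\T$, both sides of (\ref{qh}) can be refined by a parameter of the decomposition (\ref{dec}). Let $W=\sum_i\lambda_i\w_i\w_i^\top$ and $\varrho=(\tr W)^2/\|W\|_F^2$.

\begin{proposition}\label{rho}
We have $1\le\varrho\le r\le d_3$ and
$$\sqrt\varrho\,\|\T\|_*\le\|\A\|_*^2\le\varrho\,\|\T\|_*.$$
\end{proposition}
{\bf Proof} By (\ref{dec}) and (\ref{dual}), $\sum_i\lambda_i=\sum_i\lambda_i\w_i^\top B^\top\x_i$, where $\|B^\top\x_i\|_2\le1$. This forces $B^\top\x_i=\w_i$, so $W=B^\top A$. Thus $W$ is positive semi-definite of rank at most $r$, which gives $1\le\varrho\le r$. Also $\tr W=\|\A\|_*$. By (\ref{test}),
$$\|\T\|_*\ge\langle BB^\top,AA^\top\rangle=\|W\|_F^2=\|\A\|_*^2/\varrho.$$
On the other hand, $T=\sum_{i,j}\lambda_i\lambda_j(\w_i^\top\w_j)\x_i\x_j^\top$. By the Cauchy--Schwarz inequality,
$$\|\T\|_*\le\sum_{i,j}\lambda_i\lambda_j|\w_i^\top\w_j|\le\|\A\|_*\Big(\sum_{i,j}\lambda_i\lambda_j(\w_i^\top\w_j)^2\Big)^{1/2}=\|\A\|_*\|W\|_F.$$
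The last expression equals $\|\A\|_*^2/\sqrt\varrho$. \qed

\section{Weighted Contractions}

Given a positive definite $d_3\times d_3$ matrix $V=(v_{kl})$, we may contract $\A$ with itself using the weight $V$. The resulting tensor has entries $\sum_{k,l}v_{kl}a_{ijk}a_{pql}$ and unfolding $S=AVA^\top$.

These unfoldings are exactly the positive semi-definite matrices $S$ with $\range S=\range A$. Indeed, such an $S$ arises from $V=A^+S(A^+)^\top+I-A^+A$. When $r=d_3$, we have $\Phi(S)=\|\cS\|_*\tr V^{-1}$.

\begin{definition}
The best upper bound from weighted contractions is
$$N(\A)=\inf\{\Phi(S):\ S\mbox{ is admissible and }\range S=\range A\}.$$
\end{definition}

Taking $S=T$ shows that $N(\A)\le d_3\|\T\|_*$ for every $\A$. The accuracy of $N(\A)$ is governed by the following constant.

\begin{definition}
For an integer $k\ge0$, let $\Lambda(k)$ be the supremum of $\sum_{i,j=1}^nt_it_j|P_{ij}|$ over all $n$, all nonnegative unit vectors ${\bf t}\in\Re^n$, and all $n\times n$ orthogonal projectors $P$ of rank at most $k$.
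\end{definition}

The Cauchy--Schwarz inequality gives $\Lambda(k)\le\sqrt k$. By a theorem of Chalmers and Lewicki \cite{CL}, restated in \cite[Theorem 1.1]{DL}, $\Lambda(k)$ is the largest absolute projection constant of a $k$-dimensional real normed space. Known values include
$$\Lambda(2)=\frac43,\qquad\Lambda(3)=\frac{1+\sqrt5}2,\qquad\Lambda(7)=\frac52,\qquad\Lambda(23)=\frac{14}3;$$
see \cite[Theorem 2.4]{DL}. Our proofs use only the definition above.

\begin{theorem}\label{weight}
We have
$$1\le\frac{N(\A)}{\|\A\|_*^2}\le\min\left\{\frac{1+\sqrt m}2,\ \Lambda(r),\ 1+\Lambda(D-r)\right\}.$$
In particular, $N(\A)=\|\A\|_*^2$ if the slices of $\A$ span $\Re^{d_1\times d_2}$.
\end{theorem}
{\bf Proof} The lower bound follows from Theorem \ref{exact}. The first upper bound follows from Theorem \ref{main}, since $N(\A)\le\Phi(R)=fs$.

Take $Y$ and $C$ as in (\ref{YC}), and let $C_0=Y^+A=Y^+YC$. Then
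$$YC_0=A,\qquad\rank C_0=r,\qquad\|C_0\|_F^2\le\|\A\|_*.$$
Let $P$ be the orthogonal projector onto $\range C_0$, and let $G=YP$. Then $A=GC_0$ and $\range G=\range A$. So $S=GG^\top=YPY^\top$ is allowed in the definition of $N(\A)$. By (\ref{fac}), $\tr(S^+T)\le\|\A\|_*$. It remains to bound $\|\cS\|_*$.

For any $\ell\times\ell$ orthogonal projector $Q$ of rank at most $k$, we have
$$YQY^\top=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,Q_{ij}\,\x_i\x_j^\top.$$
Taking $t_i=(\lambda_i/\|\A\|_*)^{1/2}$, we see that the tensor with this unfolding has nuclear norm at most $\Lambda(k)\|\A\|_*$. The choice $Q=P$ gives $\|\cS\|_*\le\Lambda(r)\|\A\|_*$.

Next, $\range P\subseteq\range(Y^+Y)$. Hence $Q=Y^+Y-P$ is an orthogonal projector, of rank $\rank Y-r\le D-r$. Since $S=YY^\top-YQY^\top$, we also get $\|\cS\|_*\le(1+\Lambda(D-r))\|\A\|_*$. The last assertion follows from $\Lambda(0)=0$. \qed

\section{Sharp Constants for Weighted Contractions}

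For $1\le r\le D$, let $K(d_1,d_2,r)$ be the supremum of $N(\A)/\|\A\|_*^2$ over all $\A\in\Re^{d_1\times d_2\times r}$ with linearly independent slices. We first give a lower bound for $N(\A)$ which covers all weights at once.

\begin{proposition}\label{cert}
Let $H$ be a test matrix such that $A^\top HA$ is positive semi-definite. Then
$$N(\A)\ge\Big(\tr\big((A^\top HA)^{1/2}\big)\Big)^2.$$
\end{proposition}
{\bf Proof} Let $\Pi$ be the orthogonal projector onto $\range A$. By assumption, $H_0=\Pi H\Pi$ is positive semi-definite. Let $S$ be admissible with $\range S=\range A$. By (\ref{test}),
$$\|\cS\|_*\ge\langle H,S\rangle=\langle H_0,S\rangle=\|H_0^{1/2}S^{1/2}\|_F^2.$$
The matrix inequality $\|XZ\|_*\le\|X\|_F\|Z\|_F$ now gives
$$\Phi(S)\ge\|H_0^{1/2}S^{1/2}\|_F^2\,\|(S^+)^{1/2}A\|_F^2\ge\|H_0^{1/2}A\|_*^2.$$
Since $A^\top H_0A=A^\top HA$, this is the stated bound. \qed

\begin{proposition}\label{build}
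Let $n\le m$, let $\Sigma$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$, and let $\Delta=\diag({\bf t})$ for a nonnegative unit vector ${\bf t}\in\Re^n$. Choose $k\ge1$ positive eigenvalues $\mu_1,\dots,\mu_k$ of $\Delta\Sigma\Delta$, counted with multiplicity. If $k\le r\le k+D-n$, then
$$K(d_1,d_2,r)\ge\mu_1+\cdots+\mu_k.$$
\end{proposition}
{\bf Proof} Let $L=\diag(\mu_1,\dots,\mu_k)$ and $\mu=\tr L$. Let the columns of $U\in\Re^{n\times k}$ be corresponding orthonormal eigenvectors. Since $r-k\le D-n$, there is a $D\times(r-k)$ matrix $F$ with orthonormal columns and $E^\top F=0$. For $\epsilon>0$, define $\A_\epsilon$ by its unfolding
$$A_\epsilon=\big(\,E\Delta UL^{1/2},\ \epsilon F\,\big).$$
With the test matrix $H=E\Sigma E^\top$, we have $A_\epsilon^\top HA_\epsilon=\diag(L^2,0)$. In particular, the first block of $A_\epsilon$ has rank $k$, so $A_\epsilon$ has rank $r$. Proposition \ref{cert} gives $N(\A_\epsilon)\ge\mu^2$.

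Expanding the first block along the columns $\e_i\otimes\e_i$ of $E$, we get
$$\lim_{\epsilon\to0}\|\A_\epsilon\|_*\le\sum_{i=1}^nt_i\|L^{1/2}U^\top\e_i\|_2\le\|UL^{1/2}\|_F=\sqrt\mu.$$
Hence $K(d_1,d_2,r)\ge\mu$. \qed

Sums of eigenvalues of weighted sign matrices are an established tool for projection constants \cite{Ba,CL}. The Hadamard matrices in the next proof are of the kind that is extremal for graph energy \cite{KM}.

\begin{theorem}\label{sharp}
The bounds in Theorem \ref{weight} are sharp in the following senses.

(a) For every $r\ge1$, the supremum of $K(d_1,d_2,r)$ over $d_1$ and $d_2$ is $\Lambda(r)$.

(b) If $m$ is a power of $4$ and $\frac{m+\sqrt m}2\le r\le D-\frac{m-\sqrt m}2$, then $K(d_1,d_2,r)=\frac{1+\sqrt m}2$.

(c) For all $d_1,d_2$ and $r$, with $\kappa=\min\{d_1,d_2,r,d_1d_2-r\}$,
$$\frac14\big(1+\sqrt\kappa\big)\le K(d_1,d_2,r)\le1+\sqrt\kappa.$$
\end{theorem}
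{\bf Proof} All the upper bounds follow from Theorem \ref{weight} and $\Lambda(k)\le\sqrt k$.

(a) Take $n$, ${\bf t}$ and $P$ as in the definition of $\Lambda(r)$, with $\sum_{i,j}t_it_j|P_{ij}|>0$. Let $\Sigma_{ij}={\rm sign}\,P_{ij}$. Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $\Delta\Sigma\Delta$, with orthonormal eigenvectors $\uu_j$. Then
$$\sum_{i,j}t_it_j|P_{ij}|=\tr(P\Delta\Sigma\Delta)=\sum_j\mu_j\|P\uu_j\|_2^2.$$
The numbers $\|P\uu_j\|_2^2$ lie in $[0,1]$ and sum to at most $r$. So the right side is at most $\mu_1+\cdots+\mu_k$, where $k\ge1$ is the smaller of $r$ and the number of positive eigenvalues. Apply Proposition \ref{build} with $d_1=d_2=n+r$, and take the supremum over $n$, ${\bf t}$ and $P$.

(b) Let $n=4^j$ with $j\ge0$. Let $\Sigma_n$ be the $j$th Kronecker power of $2I_4-J_4$, where $J_4$ is the $4\times4$ matrix of ones. It is symmetric, its entries are $\pm1$, its diagonal entries are $1$, and $\Sigma_n^2=nI$. Its eigenvalues are $\pm\sqrt n$ and its trace is $n$, so $\sqrt n$ has multiplicity $k=(n+\sqrt n)/2$. With $\Delta=n^{-1/2}I$, the positive eigenvalues of $\Delta\Sigma_n\Delta$ sum to $k/\sqrt n=(1+\sqrt n)/2$. By Proposition \ref{build},
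\begin{equation}\label{had}
K(d_1,d_2,r)\ge\frac{1+\sqrt n}2\quad\mbox{if } n\le m\mbox{ and }\frac{n+\sqrt n}2\le r\le D-\frac{n-\sqrt n}2.
\end{equation}
The choice $n=m$ proves (b).

(c) If $\kappa=0$, then $K(d_1,d_2,r)=1$ by Theorem \ref{weight}. Otherwise, let $n=4^j$ satisfy $\kappa/4<n\le\kappa$. Then $n\le m$ and $n\le r\le D-n$, so (\ref{had}) gives $K(d_1,d_2,r)\ge\frac12+\frac14\sqrt\kappa$. \qed

{\bf Example 1 (Continued)} Let $m=k^2$ be a power of $4$, and let $P=\frac12(I+\Sigma_m/k)$. This is an orthogonal projector of rank $r=k(k+1)/2$. Its diagonal entries are $r/m$, and its other entries are $\pm1/(2k)$. For $\A_P\in\Re^{m\times m\times m}$, the matrix $T=R$ is a projector of rank $r$, and (\ref{ex}) gives
$$s=rk,\qquad\|\A_P\|_*^2=rk^2.$$

Now let $\A'\in\Re^{m\times m\times m}$ have $r$ nonzero slices, namely the Kronecker products of $k^{-1/2}I_k$ with $r$ distinct $k\times k$ matrix units. These slices are orthonormal, so $T'=R'$ is again a projector of rank $r$. Each of them has nuclear norm $\sqrt k$, so $s'\le rk$ by (\ref{up}). Every combination of them with a unit coefficient vector has spectral norm at most $k^{-1/2}$. Hence $\|\A'\|_*\ge\langle\A',\A'\rangle/\|\A'\|\ge r\sqrt k$. Together with $\|\A'\|_*^2\le rs'$, this gives
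$$s'=rk,\qquad\|\A'\|_*^2=r^2k=\frac{1+\sqrt m}2\,\|\A_P\|_*^2.$$
Thus the factor $(1+\sqrt m)/2$ remains necessary even if we are given the eigenvalues of $T$ and the tensor nuclear norms of all its positive powers. \qed

\section{Final Remarks}

The ranges (\ref{qh}) and (\ref{new}) both involve the nuclear norm of one fourth order tensor, and neither is a polynomial-time approximation algorithm. Corollary \ref{comp} is the part of our results that is directly computable.

The ratio of the two ends of (\ref{new}) is uniformly smaller than that of (\ref{qh}) when the best index is used in each. For an individual tensor, one end of (\ref{qh}) may still be the closer one, and the two ranges can be intersected.

The constant $(1+\sqrt m)/2$ is sharp for the square root for every $m$. For optimal weights, we have proved that it is sharp when $m$ is a power of $4$, and sharp up to an absolute factor otherwise. The exact value of $K(d_1,d_2,r)$ in a general format remains open. By Theorem \ref{sharp}(a), a full answer would determine all maximal absolute projection constants.

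\begin{thebibliography}{99}

\bibitem{Ba} G. Basso, ``Computation of maximal projection constants'', {\em Journal of Functional Analysis} 277 (2019) 3560--3585.

\bibitem{CL} B.L. Chalmers and G. Lewicki, ``Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant'', {\em Journal of Functional Analysis} 257 (2009) 553--592.

\bibitem{DL} B. Der\c{e}gowska and B. Lewandowska, ``A simple proof of the Gr\"unbaum conjecture'', arXiv:2206.09454.

\bibitem{FL} S. Friedland and L.-H. Lim, ``Nuclear norm of higher-order tensors'', {\em Mathematics of Computation} 87 (2018) 1255--1281.

\bibitem{HHJL} S. He, H. Hu, B. Jiang and Z. Li, ``Approximating tensor norms via sphere covering: Bridging the gap between primal and dual'', arXiv:2302.14219.

\bibitem{Hu} S. Hu, ``Relations of the nuclear norm of a tensor and its matrix flattenings'', {\em Linear Algebra and Its Applications} 478 (2015) 188--199.

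\bibitem{KP} B. Kivva and A. Potechin, ``Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS'', arXiv:2011.09416.

\bibitem{KM} J.H. Koolen and V. Moulton, ``Maximal energy graphs'', {\em Advances in Applied Mathematics} 26 (2001) 47--52.

\bibitem{Li} Z. Li, ``Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions'', {\em SIAM Journal on Matrix Analysis and Applications} 37 (2016) 1440--1452.

\bibitem{QH} L. Qi and S. Hu, ``Spectral norm and nuclear norm of a third order tensor'', arXiv:1909.01529. Journal version, with Y. Xu: {\em Journal of Industrial and Management Optimization} 18 (2022) 1101--1113. Theorem numbers refer to the arXiv version.

\bibitem{QHZ} L. Qi, S. Hu and X. Zhang, ``Biquadratic tensors, biquadratic decomposition and norms of biquadratic tensors'', arXiv:1909.13451.

\bibitem{QHZC} L. Qi, S. Hu, X. Zhang and Y. Chen, ``Tensor norm, cubic power and Gelfand limit'', arXiv:1909.10942.

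\bibitem{Ru} O. Rudolph, ``A separability criterion for density operators'', {\em Journal of Physics A} 33 (2000) 3951--3955.

\bibitem{YZ} M. Yuan and C.-H. Zhang, ``On tensor completion via nuclear norm minimization'', {\em Foundations of Computational Mathematics} 16 (2016) 1031--1068.

\end{thebibliography}

\end{document}
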